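# Multiple testing of cross-covariance functions under an arbitrary covariance structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $p$ random functions can be estimated from $n$ subjects by testing all of their cross-covariance functions. Fang, Jiang and Qiao (2024) proposed such a procedure, with a false discovery guarantee that assumes weakly dependent test statistics and polynomial growth of $p$. We show that weak dependence is unnecessary for Gaussian processes, and more generally under a fourth-moment condition. Their procedure controls the false discovery proportion whenever the edge density tends to zero, at any rate. Once a slowly vanishing cap is placed on the rejected p-values, it does so for every covariance structure. The results allow $\log p=o(n^{1/3})$ and assume neither an eigenvalue decay rate nor a minimum signal strength. Three examples show that this range of $p$ is optimal and that neither the cap nor the fourth-moment condition can be dropped. The last example also shows that the earlier theorem needs a correction. We extend the theory to contaminated curves, and to Gaussian curves observed with noise at any sampling frequency.

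**Keywords:** Arbitrary covariance; Discretely observed functional data; False discovery proportion; Functional covariance model; Moderate deviations.

## 1 Introduction

In brain imaging, each subject contributes one curve for each of many regions. Let $\mathbf X_i=(X_{i1},\dots,X_{ip})^{\rm T}$, $i=1,\dots,n$, be i.i.d. vectors of random functions on a compact interval $\mathcal U$, and let $\Sigma_{jk}(u,v)={\rm Cov}\{X_{ij}(u),X_{ik}(v)\}$. The edges of the functional covariance network are the false hypotheses among
$$H_{0,jk}:\ \Sigma_{jk}=0,\qquad 1\le j<k\le p. \tag{1}$$

Fang, Jiang and Qiao (2024), henceforth FJQ, test these $Q=p(p-1)/2$ hypotheses with Hilbert–Schmidt statistics. Their main result, Theorem 2, asserts asymptotic control of the false discovery proportion (FDP) and the false discovery rate (FDR) for sub-Gaussian curves. It requires $p\lesssim n^\kappa$ and distinct, polynomially decaying eigenvalues. It also requires weak dependence: the normal scores of any two statistics have correlation at most $c_\zeta<1$, and each is appreciably correlated with only $o(p^{2\nu})$ others, where $\nu<(1-c_\zeta)/(1+c_\zeta)$. This restricts the very network being estimated. It excludes, for instance, large modules of nearly identical regions.

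Our starting point is that, in problem (1), dependence is itself a signal. For Gaussian data, the statistics of two null pairs $\{j,k\}$ and $\{j',k'\}$ are strongly dependent only if, up to relabelling, $j$ is correlated with $j'$ and $k$ with $k'$. Correlations large enough to matter are detected, and so enlarge the denominator of the FDP. In outline, if there are $N$ of them, the number of false discoveries at p-value level $u$ has variance of order at most $(p+N)^2u$, while the procedure makes at least of order $Qu+N$ rejections. The resulting variance of the FDP is at most of order $(Qu)^{-1}+u$, whatever the value of $N$.

We make three contributions.

- First, we remove the weak dependence assumption. For nondegenerate Gaussian curves, the procedure of FJQ controls the FDP and FDR if the edge density, or merely the average correlation, tends to zero. A capped version does so with no assumption on the cross-covariances. We also enlarge the range of dimensions to $\log p=o(n^{1/3})$ and remove the conditions on eigenvalue decay and spacing.
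- Second, we show that these results are sharp in three respects. One of our examples satisfies all the hypotheses of Theorem 2 of FJQ and violates its FDP conclusion, so those hypotheses cannot be retained verbatim.
- Third, we treat imperfectly observed curves. For discretely observed Gaussian data, the number of observations per curve may stay bounded, whereas the verification in FJQ needs more than $n^{5/4}$.

The form of the procedure and of the usual weak dependence condition goes back to Liu (2013); see also Chang et al. (2023). The closest scalar result is that of Cai and Liu (2016). They test correlations under an elliptical fourth-moment identity, with polynomial $p$, correlations bounded away from one, and few large correlations in each row. Our removal of the last two restrictions appears to be new even for scalar data. For $t$-tests, Liu and Shao (2014) found a phase transition at $\log p\asymp n^{1/3}$. They reach that boundary under local dependence, and reach $\log p=O(n^\zeta)$, $\zeta<3/23$, under a correlation condition. They also use detectable signals to bound the rejection threshold, a device that we tie here to the dependence itself. In general testing problems, arbitrary dependence costs a logarithmic factor (Benjamini and Yekutieli, 2001), and the procedure of Benjamini and Hochberg (1995) can fail even for two-sided Gaussian tests (Dobriban, 2026; Lei, 2026).

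Our tail bounds use Lindeberg replacement with relative error, in the tradition of Bentkus (1987) and Kuchibhotla et al. (2021). Related moderate deviation results are given by Fang and Koike (2023) and Chernozhukov and Chetverikov (2026). Our variance bound refines the martingale proof of the inequality of Efron and Stein (1981).

Section 2 contains the main results and the examples. Sections 3 and 4 treat contaminated and discretely observed curves, and Section 5 lists open questions. Complete proofs are in the Supplementary Material.

We write $[m]=\{1,\dots,m\}$, $I(\cdot)$ for the indicator, and $G=1-\Phi$ for the standard normal tail. The norms of $L_2(\mathcal U)$ and $\mathbb S=L_2(\mathcal U^2)$ are both written $\|\cdot\|$, and $(f\otimes g)(u,v)=f(u)g(v)$. For operators, $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\mathcal S}$ and $\|\cdot\|_{\rm tr}$ are the operator, Hilbert–Schmidt and trace norms. For a positive trace-class operator $\Gamma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put
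$$\Psi_\Gamma(x)=\mathbb P\Big(\sum_r\lambda_rA_r\ge x\Big),\qquad A_r\ \text{i.i.d. }\chi_1^2 .$$
Limits are taken as $n,p\to\infty$, and the distribution of the data may change with $n$.

## 2 Test with fully observed functional data

### 2.1 The multiple testing procedure

We index the hypotheses by pairs $q=\{j,k\}$ with $j<k$. Let $\mathcal H_0$ be the set of null pairs, $Q_0=|\mathcal H_0|$ and $\pi_0=Q_0/Q$. With $X^c_{ij}=X_{ij}-\bar X_j$, define
$$\widehat\Sigma_q=\frac1{n-1}\sum_{i=1}^nX^c_{ij}\otimes X^c_{ik},\qquad \hat z_{iq}=X^c_{ij}\otimes X^c_{ik}-\widehat\Sigma_q,\qquad \widehat\Gamma_q=\frac1n\sum_{i=1}^n\hat z_{iq}\otimes\hat z_{iq}.$$
The statistic and p-value of FJQ are $T_q=n\|\widehat\Sigma_q\|^2$ and ${\rm pv}_q=\Psi_{\widehat\Gamma_q}(T_q)$. Let $R(t)$ count the pairs with ${\rm pv}_q\le G(t)$, and let $R_0(t)$ count the null pairs among them. Put
$${\rm FDP}(t)=\frac{R_0(t)}{R(t)\vee1},\qquad \widehat{\rm FDP}(t)=\frac{QG(t)}{R(t)\vee1},\qquad t_{\max}=(2\log Q-2\log\log Q)^{1/2}.$$

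**Algorithm 1.** Fix $\alpha\in(0,1)$ and a deterministic $t_0\in[0,t_{\max}]$.

1. Compute ${\rm pv}_q$ for every pair $q$.
2. Let $\hat t=\inf\{t\in[t_0,t_{\max}]:\widehat{\rm FDP}(t)\le\alpha\}$, with $\hat t=(2\log Q)^{1/2}$ if this set is empty.
3. Reject the hypotheses with ${\rm pv}_q\le G(\hat t)$.

We write ${\rm FDR}(\hat t)=\mathbb E\{{\rm FDP}(\hat t)\}$. The choice $t_0=0$ gives exactly the procedure of FJQ, and a positive $t_0$ caps the rejected p-values at $G(t_0)$. For large $p$, the cap changes nothing whenever the uncapped procedure rejects at most a fraction $G(t_0)/\alpha$ of the hypotheses.

### 2.2 False discovery control

Let $\mu_j=\mathbb EX_{1j}$, $\sigma_j^2=\mathbb E\|X_{1j}-\mu_j\|^2\in(0,\infty)$ and $Z_{ij}=(X_{ij}-\mu_j)/\sigma_j$. Define $\rho_{jj}=1$, and $\rho_{jk}=\|\Sigma_{jk}\|/(\sigma_j\sigma_k)\in[0,1]$ for $j\ne k$. Put $z_{iq}=Z_{ij}\otimes Z_{ik}$, and let $\Gamma_{qq'}$ be the cross-covariance operator of $z_{1q}$ and $z_{1q'}$. In the following conditions, $K\ge1$ and $\gamma>0$ are constants.

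**Condition 1.** $\mathbb E\exp(\|Z_{1j}\|^2/K)\le2$ for all $j\in[p]$.

**Condition 2.** $\|\Gamma_{qq}\|_{\rm op}\ge1/K$ for all $q\in\mathcal H_0$.

For distinct null pairs $q=\{j,k\}$ and $q'=\{j',k'\}$, call $(q,q')$ *exceptional* if
$$\|\Gamma_{qq'}\|_{\rm op}>K(\rho_{jj'}\rho_{kk'}+\rho_{jk'}\rho_{kj'})+(\log Q)^{-2-\gamma}. \tag{2}$$

**Condition 3.** There are constants $c_0\in(0,1)$ and $0<\nu<(1-c_0)/(1+c_0)$ such that at most $KQ^{1+\nu}$ couples $(q,q')$ are exceptional. For each of them, the canonical correlation $\sup_{f,g\in\mathbb S}|{\rm Corr}(\langle z_{1q},f\rangle,\langle z_{1q'},g\rangle)|$ is at most $c_0$.

Condition 1 follows from the sub-Gaussian condition of FJQ when its constants are bounded in $j$. Condition 2 concerns only the largest eigenvalue. FJQ do not list it, but such a bound is implicit when additive errors in $T_q$ are treated as negligible uniformly in $q$. Condition 3 restricts only the dependence that the covariances do not explain. No couple is exceptional for Gaussian data. The same is true if the fourth moments are a bounded multiple of their Gaussian values, as for the elliptical laws in Cai and Liu (2016).

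Our first theorem shows that the FDP is estimated accurately at all thresholds simultaneously. Write $\bar\Gamma=Q^{-2}\sum_{q,q'\in\mathcal H_0}\|\Gamma_{qq'}\|_{\rm op}$.

**Theorem 1.** *Suppose that Conditions 1–3 hold and $\log p=o(n^{1/3})$. For each $\varkappa>0$ there is a constant $C_\varkappa$, depending only on $\varkappa$ and $K$, such that for any sequence $t_0\in[0,t_{\max}]$,*
$$\mathbb P\bigg\{\sup_{t_0\le t\le t_{\max}}\frac{|{\rm FDP}(t)-\pi_0\widehat{\rm FDP}(t)|}{1+\widehat{\rm FDP}(t)}>\varkappa\bigg\}\le C_\varkappa\min\{G(t_0),1-\pi_0\}+o(1).$$
*If $\bar\Gamma\to0$, the left side tends to zero.*

**Theorem 2.** *Under the conditions of Theorem 1, Algorithm 1 satisfies*
$$\mathbb P\{{\rm FDP}(\hat t)>\alpha\pi_0+\varkappa\}\le C_{\varkappa/2}\min\{G(t_0),1-\pi_0\}+o(1) \tag{3}$$
*for every $\varkappa>0$. If either* (a) $t_0\to\infty$, *however slowly, or* (b) $\bar\Gamma\to0$, *then for every $\varkappa>0$,*
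$$\mathbb P\{{\rm FDP}(\hat t)\le\alpha\pi_0+\varkappa\}\to1\qquad\text{and}\qquad\limsup\{{\rm FDR}(\hat t)-\alpha\pi_0\}\le0. \tag{4}$$
*Assumption* (b) *holds if $\bar\rho=p^{-2}\sum_{j,k}\rho_{jk}\to0$, and in particular if $\pi_0\to1$.*

**Corollary 1.** *Let $\mathbf X_i$ be Gaussian, and let the first principal component of each $X_{ij}$ explain at least a fixed positive fraction of its variance. Let $\log p=o(n^{1/3})$. If $t_0\to\infty$, then (4) holds for arbitrary cross-covariances. If $t_0=0$, it holds whenever $\bar\rho\to0$.*

**Remark 1.** Corollary 1 allows hubs, exact duplicates and cliques of size $p/\log\log p$, even for the unmodified procedure. The level is also attained. On the event $t_0<\hat t\le t_{\max}$ we have $\widehat{\rm FDP}(\hat t)=\alpha$, so under (a) or (b) Theorem 1 gives ${\rm FDP}(\hat t)=\alpha\pi_0+o_{\rm p}(1)$ there.

**Remark 2.** Suppose that Condition 3 holds with the first term on the right of (2) deleted. This is the weak dependence condition of FJQ, in averaged form, with dependence measured through the $z_{1q}$ rather than through the normal scores $\zeta_q$ of the $T_q$. It implies (b), so Theorem 2 covers that setting with $t_0=0$. The change of measure of dependence is needed. The proof in FJQ applies bivariate normal inequalities to $(\zeta_q,\zeta_{q'})$, whose margins are normal but whose joint law need not be. Part (iii) below shows that their FDP conclusion can fail as a result. It does not contradict their FDR conclusion.

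### 2.3 Sharpness

**Proposition 1.** *Fix $\alpha\in(0,1)$. In* (ii) *and* (iii)*, let $t_0\le(\log p)^{1/2}/2$.*

(i) *For fixed $t_0\ge0$, there is a Gaussian model satisfying the conditions of Theorem 1 for which*
$$\liminf\mathbb P\{{\rm FDP}(\hat t)\ge\alpha\pi_0+(1-\alpha)/2\}\ge\min\{\alpha,G(t_0)\}.$$

(ii) *For every $c>0$, there is a model satisfying Conditions 1–3, with $\pi_0=1$ and $\log p\sim cn^{1/3}$, for which ${\rm FDR}(\hat t)\to1$.*

(iii) *There is a model with $\pi_0=1$ and $p\le n$, satisfying Conditions 1–2 and all the hypotheses of Theorem 2 of FJQ, for which $\liminf\mathbb P\{{\rm FDP}(\hat t)=1\}>0$.*

Thus the order $G(t_0)$ in (3) and the range of $p$ are optimal, and Condition 3 cannot be omitted.

## 3 Test with error-contaminated functional data

Suppose that only $\widehat X_{ij}=X_{ij}+e_{ij}$ is available. The errors may depend on the curves and on each other in any way. Let $\widetilde\Sigma_q$ and $\widetilde\Gamma_q$ be the versions of $\widehat\Sigma_q$ and $\widehat\Gamma_q$ computed from the $\widehat X_{ij}$.

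**Condition 4.** (i) $\max_{q=\{j,k\}}\|\widetilde\Sigma_q-\widehat\Sigma_q\|/(\sigma_j\sigma_k)=o_{\rm p}\{(n\log p)^{-1/2}\}$. (ii) $\max_jn^{-1}\sum_i\|e_{ij}\|^4/\sigma_j^4=o_{\rm p}\{(\log p)^{-4}\}$.

**Theorem 3.** *Under Conditions 1–4 and $\log p=o(n^{1/3})$, Theorems 1 and 2 hold for the p-values $\Psi_{\widetilde\Gamma_q}(n\|\widetilde\Sigma_q\|^2)$. They hold for the p-values $\Psi_{\widehat\Gamma_q}(n\|\widetilde\Sigma_q\|^2)$ without Condition 4(ii).*

**Remark 3.** The second calibration is the one in Theorem 4 of FJQ. Their Condition 5 implies Condition 4(i) when $p\lesssim n^\kappa$ and the $\sigma_j$ are bounded below. The first calibration uses only observable quantities.

## 4 Application to discretely observed functional data

Suppose that we observe $W_{ijt}=X_{ij}(U_{ijt})+\varsigma_{ijt}$ for $t\in[T_{ij}]$. We reconstruct each curve by a linear smoother $\widehat X_{ij}=\sum_t\omega_{ijt}(\cdot)W_{ijt}$. The weights are computed from the design $D_{ij}=(T_{ij},U_{ij1},\dots,U_{ijT_{ij}})$ by a rule that does not depend on $i$.

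**Condition 5.**

(i) $\mathbf X_i$ is Gaussian with continuous paths, and $|\mu_j(u)|+\Sigma_{jj}(u,u)\le K$ for all $j,u$.

(ii) The arrays $\{D_{ij},(\varsigma_{ijt})_t\}$ are independent over $(i,j)$, identically distributed over $i$, and independent of the curves. Moreover, $\mathbb E(\varsigma_{ijt}\mid D_{ij})=0$ and $\mathbb E\{\exp(\varsigma_{ijt}^2/K)\mid D_{ij}\}\le2$.

(iii) $\sup_u\sum_t|\omega_{ijt}(u)|\le K$ and $\|{\rm Cov}(\widehat X_{1j})\|_{\rm op}\ge1/K$ for all $i,j$.

The bound on the weights holds for linear interpolation and for Nadaraya–Watson smoothing with a positive kernel.

**Theorem 4.** *Suppose that Condition 5 holds and $\log p=o(n^{1/3})$. Apply Algorithm 1 to the $\widehat X_{ij}$, and count false discoveries with respect to the hypotheses (1) for the underlying curves. Then (3) holds, with a constant that may also depend on $\mathcal U$, and (4) holds if $t_0\to\infty$ or $\pi_0\to1$.*

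**Remark 4.** No lower bound on $T_{ij}$ is imposed, and the reconstructions need not be consistent. Coarse sampling may reduce power, but it does not affect validity.

## 5 Discussion

Two questions remain open. Proposition 1(i) rules out FDP control by the uncapped procedure for dense networks, but does not decide whether its FDR stays below $\alpha$. Also, we have not treated the functional graphical model, where one would have to bound the dependence between regression errors by detectable partial covariances. Finally, our theory concerns the exact tail $\Psi_{\widehat\Gamma_q}$. A numerical approximation to it should have small relative error at the levels used.

# Supplementary material

## A Proofs of main theoretical results

The p-values are unchanged by shifting or rescaling each $X_{\cdot j}$. Except in Sections A.3 and A.5, we therefore take $\mu_j=0$ and $\sigma_j=1$. Put
$$L=\log p,\qquad a=(L/n)^{1/2},\qquad\Delta=aL\to0 .$$
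Constants $C$ depend only on $K$ and on any subscripts, and $n$ is taken large. Condition 1 gives $\mathbb E\exp(\|z_{1q}\|/K)\le2$, and hence ${\rm tr}\,\Gamma_{qq}\le C$.

The proofs of Theorems 1 and 2 never use that $\mathcal H_0$ contains *all* pairs with zero cross-covariance. They apply to any set of such pairs.

### A.1 Proof of Theorem 1

We use three lemmas, which are proved in Section B.

**Lemma A1.** *Let $\Gamma,\Gamma'$ be positive trace-class operators, $x\in\mathbb R$ and $y\ge0$.*

(i) *If ${\rm tr}\,\Gamma\le\tau$, then $\Psi_\Gamma(x)\le2e^{-x/(4\tau)}$.*

(ii) *If $\lambda_1=\|\Gamma\|_{\rm op}>0$, then $\Psi_\Gamma(x-y)\le\exp\{(y/\lambda_1)^{1/2}+y/(2\lambda_1)\}\Psi_\Gamma(x)$.*

(iii) *If $\|\Gamma'-\Gamma\|_{\mathcal S}+|{\rm tr}(\Gamma'-\Gamma)|\le\delta$, then $\Psi_{\Gamma'}(x)\le\Psi_\Gamma(x-18\delta L)+p^{-4}$.*

For $q\in\mathcal H_0$, put $\Psi_q=\Psi_{\Gamma_{qq}}$, $S_q=n^{-1/2}\sum_iz_{iq}$ and ${\rm pv}_q^*=\Psi_q(\|S_q\|^2)$.

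**Lemma A2.** *There are a constant $C_*$ and a sequence $\eta_n\to0$ such that, with probability tending to one,*

(i) ${\rm pv}_q\le p^{-4}$ *for every $q=\{j,k\}$ with $\rho_{jk}\ge C_*a$;*

(ii) $|{\rm pv}_q-{\rm pv}_q^*|\le\eta_n{\rm pv}_q^*+p^{-4}$ *for every $q\in\mathcal H_0$.*

Call the pairs in (i) *strong*. Let $N$ be their number and $s=N/Q$, so that $s\le1-\pi_0$.

For a level $u\in(0,1)$, define $x_q(u)$ by $\Psi_q\{x_q(u)\}=u$. By Lemma A1(i), $x_q(u)\le C\log(2/u)$. Fix a smooth nondecreasing function $\phi$ that equals 0 on $(-\infty,-1]$ and 1 on $[0,\infty)$. For $h\in(0,1]$ and $w\in\mathbb S$, put $f_{x,h}(w)=\phi\{(\|w\|^2-x)/h\}$. Define
$$R^*(u)=\sum_{q\in\mathcal H_0}I({\rm pv}^*_q\le u),\quad R^+(u)=\sum_{q\in\mathcal H_0}f_{x_q(u),h}(S_q),\quad R^-(u)=\sum_{q\in\mathcal H_0}f_{x_q(u)+h,h}(S_q).$$
Then $R^-\le R^*\le R^+$.

**Lemma A3.** *Fix $h\in(0,1]$. Uniformly over $u\in[p^{-3},3/4]$,*

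(i) $|\mathbb ER^\pm(u)-Q_0u|\le C(h^{1/2}+h^{-3}\Delta)Qu$;

(ii) *if $u\ge1/Q$, then*
$$\frac{{\rm Var}\,R^\pm(u)}{(Qu+N)^2}\le C_h\Big\{\frac1{Qu}+\min\Big(u,\frac{s^2}u\Big)+\Delta u\Big\}+o(L^{-1});$$

(iii) ${\rm Var}\,R^\pm(u)\le C_hQ^2u\{\bar\Gamma\log(2/u)+\Delta^2\}$.

Fix $\varepsilon=\min(\varkappa/5,1/10)$. Choose $h$ so small that the bound in Lemma A3(i) is eventually at most $\varepsilon Qu$. Put $u_{\min}=G(t_{\max})$. Mills' ratio gives $Qu_{\min}\asymp L^{1/2}\to\infty$.

Let $\mathcal G$ consist of the integer powers of $1+\varepsilon$ in $[u_{\min}/2,(1+\varepsilon)^2G(t_0)]$. Then $|\mathcal G|\le C_\varepsilon L$, and summing geometric series gives
$$\sum_{u\in\mathcal G}\frac1{Qu}=o(1),\qquad\sum_{u\in\mathcal G}\Delta u=o(1),\qquad\sum_{u\in\mathcal G}\min\Big(u,\frac{s^2}u\Big)\le C_\varepsilon\min\{G(t_0),s\}.$$
Apply Chebyshev's inequality to $R^\pm(u)$, using Lemma A3(ii). Outside an event of probability at most $C_\varepsilon\min\{G(t_0),s\}+o(1)$, we obtain
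$$|R^*(u)-Q_0u|\le2\varepsilon(Qu+N)\qquad\text{for all }u\in\mathcal G. \tag{S.1}$$

Suppose that (S.1) and the conclusions of Lemma A2 hold. Let $t\in[t_0,t_{\max}]$ and $u=G(t)$. Lemma A2(ii) gives
$$R^*\{u/(1+\varepsilon)\}\le R_0(t)\le R^*\{(1+\varepsilon)u\}.$$
Each of the intervals $[u/(1+\varepsilon)^2,u/(1+\varepsilon)]$ and $[(1+\varepsilon)u,(1+\varepsilon)^2u]$ contains a point of $\mathcal G$. By monotonicity of $R^*$ and (S.1),
$$|R_0(t)-Q_0u|\le5\varepsilon(Qu+N).$$
Lemma A2(i) gives $R(t)\ge N$. Dividing by $R(t)\vee1$ therefore yields
$$|{\rm FDP}(t)-\pi_0\widehat{\rm FDP}(t)|\le5\varepsilon\{\widehat{\rm FDP}(t)+1\}.$$
This proves the first assertion.

Now let $\bar\Gamma\to0$ and fix $\delta>0$. The grid points $u\le\delta$ contribute at most $C_\varepsilon\delta+o(1)$ to the probability that (S.1) fails. The remaining grid points are bounded in number, and contribute $o(1)$ by Lemma A3(iii). Let $\delta\downarrow0$. $\square$

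### A.2 Proofs of Theorem 2 and Corollary 1

Suppose that the set in Step 2 is nonempty, and take points $t_m\downarrow\hat t$ in it. Since $R(\hat t)\ge R(t_m)$ and $G$ is continuous, $\widehat{\rm FDP}(\hat t)\le\alpha$. Outside the event in Theorem 1, taken with $\varkappa/2$, it follows that ${\rm FDP}(\hat t)\le\alpha\pi_0+\varkappa$.

If the set is empty, the level used is $u=G\{(2\log Q)^{1/2}\}$, which satisfies $u\ge p^{-3}$ and $Qu\to0$. On the event of Lemma A2, $R_0(\hat t)\le R^*(2u)$. Lemma A3(i) with $h=1$ gives $\mathbb ER^*(2u)\le CQu\to0$.

This proves (3) and the first part of (4). The second part follows because ${\rm FDP}\le1$.

The diagonal and exceptional couples contribute $O(Q^{\nu-1})$ to $\bar\Gamma$. By (2), the others contribute at most $C\bar\rho^2+o(1)$. Since $\bar\rho\le p^{-1}+1-\pi_0$, the last assertion of Theorem 2 follows.

For Gaussian curves, Jensen's inequality gives $\mathbb E\exp(\|Z_{1j}\|^2/4)\le\sqrt2$. For null pairs, Isserlis' formula gives
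$$\Gamma_{qq}=\Sigma_{jj}\otimes\Sigma_{kk},\qquad\|\Gamma_{qq'}\|_{\rm op}\le\rho_{jj'}\rho_{kk'}+\rho_{jk'}\rho_{kj'}. \tag{S.2}$$
Thus Conditions 1–3 hold, and Corollary 1 follows. $\square$

### A.3 Proof of Proposition 1

Let $\psi_0,\psi_1,\dots$ be uniformly bounded orthonormal functions. We omit the subject index when describing a model.

**Proof of (i).** Let $p\le n$ be even. Set half of the curves equal to $\xi\psi_0$ and half equal to $\xi'\psi_0$, where $\xi,\xi'$ are independent standard normal variables. Then $\pi_0\ge1/2$. All null p-values coincide and are asymptotically uniform, and the others tend to zero in probability.

Put $u=\min\{\alpha,G(t_0)\}$. With probability tending to $u$, all p-values are at most $u$. Then $\widehat{\rm FDP}\{G^{-1}(u)\}=u\le\alpha$, so every hypothesis is rejected and ${\rm FDP}(\hat t)=\pi_0\ge\alpha\pi_0+(1-\alpha)/2$. $\square$

**Proof of (ii).** We use the skewness effect identified by Liu and Shao (2014). Let $X_j=\xi_j\psi_0$, where the $\xi_j$ are i.i.d. standardized Bernoulli variables. Choose their parameter so that $\kappa=(\mathbb E\xi_1^3)^2$ satisfies $\exp(\kappa c^{3/2}/3-2)>4/\alpha$. Conditions 1 and 2 are clear, and $\Gamma_{qq'}=0$ for $q\ne q'$.

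Fix a pair, with scores $(\xi_i,\xi_i')$ for subject $i$. Its p-value is $2G(\sqrt n|\hat s|/\hat v^{1/2})$, where $\hat s$ is the sample covariance of the scores and $\hat v={\rm tr}\,\widehat\Gamma_q$. Put $x=L^{1/2}$, $\tau=x/\sqrt n\asymp n^{-1/3}$, $y_i=-\xi_i\xi_i'$ and
$$\Lambda(\tau)=\log\mathbb Ee^{\tau y_1}=\tau^2/2-\kappa\tau^3/6+O(\tau^4).$$
Let $\mathbb P_\tau$ have density $\exp\{n\tau\bar y-n\Lambda(\tau)\}$ with respect to $\mathbb P$. Then
$$m:=\mathbb E_\tau y_1=\tau-\kappa\tau^2/2+O(\tau^3),\qquad\mathbb E_\tau y_1^2=1-\kappa\tau+O(\tau^2),\qquad\mathbb E_\tau\xi_1=\mathbb E_\tau\xi_1'=O(\tau^2).$$

Put $b=n^{-1/2}\log n$. Let $E$ be the event that $\sqrt n(\bar y-m)\in[1/x,2/x]$ and that the sample means of $\xi_i$, $\xi_i'$ and $y_i^2$ are within $b$ of their $\mathbb P_\tau$-expectations. The Berry–Esseen and Hoeffding inequalities give $\mathbb P_\tau(E)\sim(2\pi)^{-1/2}x^{-1}$.

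On $E$ we have $-\hat s=\bar y+O(b^2)$ and $\hat v=1-\kappa\tau+O(b)$. Since $x^2b\to0$,
$$\sqrt n|\hat s|/\hat v^{1/2}\ge x+\{1+o(1)\}/x\ge x.$$
Therefore, with $u=2G(x)$,
$$\mathbb P({\rm pv}_q\le u)\ge e^{-n\{\tau m-\Lambda(\tau)\}-2}\,\mathbb P_\tau(E)\sim e^{\kappa c^{3/2}/3-2}G(x),$$
and this eventually exceeds $2u/\alpha$.

Let $t=G^{-1}(u)$, which lies in $[t_0,t_{\max}]$. Then $\mathbb ER(t)\ge2Qu/\alpha=p^{3/2-o(1)}$. Disjoint pairs are independent, so ${\rm Var}\,R(t)\le2p\,\mathbb ER(t)$. Hence $R(t)\ge Qu/\alpha$ with probability tending to one. On that event the algorithm makes rejections, all of which are false. $\square$

**Proof of (iii).** *The model.* For an integer $d\ge2$, index the nodes by the field with $p=2^{d^2}$ elements. Regard $v_j=(1,j,j^{2^d+1})$ as a vector in $\mathbb F_2^{2d^2+1}$. Put $\chi_j=(-1)^{\omega\cdot v_j}$, with $\omega$ uniform on that space. The product $\chi_j\chi_k$ depends only on $v_j+v_k$, and products with different sums are uncorrelated.

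We use a known property of the Gold power map (Nyberg, 1994). For $b\ne0$, the map
$$j\mapsto j^{2^d+1}+(j+b)^{2^d+1}=bj^{2^d}+b^{2^d}j+b^{2^d+1}$$
is affine over $\mathbb F_2$, and its linear part has kernel $b\,\mathbb F_{2^d}$. Grouping pairs by $v_j+v_k$ therefore gives classes of exactly $m=2^{d-1}$ pairs. Note that $m=p^{o(1)}$ and $m/L^{1/2}\to\infty$.

Choose $\beta_j\in[1/4,1/2]$ with $\log\beta_j/\log\beta_k$ irrational for $j\neq k$. With i.i.d. standard normal $\xi_{jl}$ independent of $\omega$, let
$$X_j=\chi_j\psi_0+\sum_{l\ge1}\beta_j^{l/2}\xi_{jl}\psi_l.$$
All hypotheses are null. The curves are sub-Gaussian with constant one and have uniformly bounded pointwise fourth moments. The eigenvalues of ${\rm Cov}(X_j\otimes X_k)$ are $\beta_j^l\beta_k^{l'}$, $l,l'\ge0$. They are distinct and decay faster than any power, uniformly in $j,k$. Thus our Conditions 1–2 and Conditions 1–4 of FJQ hold.

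*The limit for fixed $d$.* All coordinates of all the $X_j\otimes X_k$ in the basis $\psi_l\otimes\psi_{l'}$ are uncorrelated, except that the leading coordinates coincide within a class. As $n\to\infty$, the central limit theorem gives jointly
$$T_q\to_dA_{c(q)}+B_q .$$
Here $c(q)$ is the class of $q$, $A_c\sim\chi_1^2$, $B_q$ is the chi-squared mixture with the remaining eigenvalues, and all the $A_c$ and $B_q$ are independent. Let $\Psi_q$ now denote the tail of $A_{c(q)}+B_q$. Since $\widehat\Gamma_q$ is consistent in trace norm, the p-values converge jointly to $\Psi_q(A_{c(q)}+B_q)$.

*The dependence condition of FJQ.* Given all other variables, $T_q$ is almost surely a nonconstant quadratic in one Gaussian score. Its law is thus continuous, and its normal score $\zeta_q$ is standard normal. By uniform integrability, the correlations of the $\zeta_q$ converge to those of the limiting scores $\zeta_q^\infty$.

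The limiting correlations vanish across classes. Within a class they equal ${\rm Cov}\{\mathbb E(\zeta_q^\infty\mid A_c),\mathbb E(\zeta_{q'}^\infty\mid A_c)\}$. The variance of $\mathbb E(\zeta_q^\infty\mid A_c)$ is less than one, because $\zeta_q^\infty$ is strictly increasing in the nondegenerate variable $B_q$. This variance is a continuous function of $(\beta_j,\beta_k)\in[1/4,1/2]^2$, so it is at most some $c_1<1$ that does not depend on $d$.

Let $d\to\infty$ slowly enough with $n$. Then $p\le n$, all correlations are at most $(1+c_1)/2$ in absolute value, and those across classes are below $(\log Q)^{-3}$. As $m=o(p^{2\nu})$ for every $\nu>0$, the hypotheses of FJQ hold.

*Failure of FDP control.* The weights of $B_q$ are at most $1/2$ and have bounded sum. Hence $\mathbb E\exp(B_q^{1/2}+B_q/2)\le C_0$ for an absolute constant $C_0$. Conditioning on $B_q$ and using Lemma A1(ii) gives $\Psi_q(x)\le C_0\mathbb P(\chi_1^2\ge x)$. All limiting p-values in class $c$ are therefore at most $C_0U_c$, where the $U_c$ are independent uniform variables.

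It follows that, with probability at least
$$1-\{1-\alpha m/(C_0Q)\}^{Q/m}\ge1-e^{-\alpha/C_0},$$
some class has all its limiting p-values below $\alpha m/Q$. This event is open. If $d$ grows slowly enough, the same bound thus holds for the actual p-values up to $o(1)$. Since $m/L^{1/2}\to\infty$ and $m=p^{o(1)}$, the point $t=G^{-1}(\alpha m/Q)$ lies in $[t_0,t_{\max}]$. On the event above, $\widehat{\rm FDP}(t)\le\alpha$ and $R(t)\ge m$, so ${\rm FDP}(\hat t)=1$. $\square$

### A.4 Proof of Theorem 3

The p-values enter Sections A.1 and A.2 only through Lemma A2. That lemma is deduced in Section B.2 from the bounds (S.5), so it suffices to check that contamination preserves them.

By Condition 4(i), $\sqrt n\,\widehat\Sigma_q$ changes by $o_{\rm p}(L^{-1/2})$, uniformly in $q$. This preserves the first bound in (S.5). Since $\max_{q\in\mathcal H_0}T_q=O_{\rm p}(L)$, it also preserves the second.

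Let $e^c_{ij}=e_{ij}-\bar e_j$. Contamination changes $\hat z_{iq}$ by
$$e^c_{ij}\otimes X^c_{ik}+X^c_{ij}\otimes e^c_{ik}+e^c_{ij}\otimes e^c_{ik}-(\widetilde\Sigma_q-\widehat\Sigma_q).$$
Section B.2 shows that $\max_jn^{-1}\sum_i\|X_{ij}\|^4=O_{\rm p}(1)$. By Condition 4 and the Cauchy–Schwarz inequality, the root mean square over $i$ of this change is $o_{\rm p}(L^{-1})$, uniformly in $q$. Inequality (S.4) gives $\max_q\|\widetilde\Gamma_q-\widehat\Gamma_q\|_{\rm tr}=o_{\rm p}(L^{-1})$, which preserves the third bound. $\square$

### A.5 Proof of Theorem 4

The reconstructed vectors are i.i.d. We apply Theorem 2 to them, keeping $\mathcal H_0$ as the null set of the underlying curves. Write $Y_j=\widehat X_{1j}-\mathbb E\widehat X_{1j}$.

Conditionally on the design, Minkowski's inequality gives $\{\mathbb E|\widehat X_{1j}(u)|^m\}^{1/m}\le C\sqrt m$ for $m\ge2$. A second application, over $u$, gives $(\mathbb E\|Y_j\|^m)^{1/m}\le C_{\mathcal U}\sqrt m$. Since $\mathbb E\|Y_j\|^2\ge1/K$, Condition 1 holds with a larger constant.

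If $\{j,k\}\in\mathcal H_0$, then $Y_j$ and $Y_k$ are independent. Their cross-covariance vanishes and ${\rm Cov}(Y_j\otimes Y_k)={\rm Cov}(Y_j)\otimes{\rm Cov}(Y_k)$, which gives Condition 2.

For Condition 3, we verify the inequality in (S.2) for the standardized $Y_j$. If two null pairs are $\{j,k\}$ and $\{j,k'\}$, joint Gaussianity makes $Y_j$ independent of $(Y_k,Y_{k'})$. The cross-covariance of the products is then ${\rm Cov}(Y_j)\otimes{\rm Cov}(Y_k,Y_{k'})$, up to the order of the factors, and the inequality holds.

Suppose instead that the four indices are distinct. Given $\mathbf X_1$, the $Y_j$ are independent, and $\bar Y_j=\mathbb E(Y_j\mid\mathbf X_1)$ is a bounded linear image of $X_{1j}-\mu_j$. Mixed moments of the $Y_j$ with distinct indices thus equal those of the jointly Gaussian $\bar Y_j$. Isserlis' formula again gives the inequality. Hence no couple is exceptional. $\square$

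## B Additional technical proofs

### B.1 Proof of Lemma A1

Jensen's inequality gives $\mathbb E\exp\{\sum_r\lambda_rA_r/(4\tau)\}\le\mathbb Ee^{A_1/4}=\sqrt2$, which implies (i).

The normal hazard rate at $t\ge0$ is at most $1+t$. Integrating it gives $\mathbb P(A_1\ge x-y)\le e^{\sqrt y+y/2}\,\mathbb P(A_1\ge x)$ for every real $x$. Conditioning on $A_2,A_3,\dots$ proves (ii).

For (iii), let $d_r$ be the differences between the ordered eigenvalues of $\Gamma'$ and $\Gamma$. Then $|\sum_rd_r|\le\delta$, and $\sum_rd_r^2\le\delta^2$ by the Hoffman–Wielandt inequality. Since $\log\mathbb Ee^{t(A_1-1)}\le2t^2$ for $|t|\le1/4$,
$$\mathbb P\Big\{\sum_rd_r(A_r-1)>17\delta L\Big\}\le e^{1/8-17L/4}\le p^{-4}.$$
Constructing both mixtures from the same $A_r$ proves (iii). $\square$

### B.2 Proof of Lemma A2

We use Lemma 2.1 of Fang and Koike (2023), in the following case. If $\xi_1,\dots,\xi_n$ are independent vectors in $\mathbb R^d$ with $\mathbb E\exp\{(\|\xi_i\|/M)^{1/2}\}\le2$, then for $m\ge2$,
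$$\Big\{\mathbb E\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|^m\Big\}^{1/m}\le CM(\sqrt{mn}+m^2),$$
with an absolute constant $C$. By projection, this extends to separable Hilbert spaces. Take $m=4L$ and note that $L^2/n=\Delta a$. Markov's inequality gives
$$\mathbb P(\|\bar\xi-\mathbb E\bar\xi\|>CMa)\le p^{-4}. \tag{S.3}$$

Put $z^0_{iq}=z_{iq}-\Sigma_q$, where $\Sigma_q=\Sigma_{jk}$. By Condition 1, (S.3) applies with $M\le C$ to $Z_{ij}$, $\|Z_{ij}\|^4$, $z_{iq}$, $\|z^0_{iq}\|^2$ and $z^0_{iq}\otimes z^0_{iq}$. With probability $1-O(p^{-2})$, all their sample means are within $Ca$ of their expectations. We work on this event.

Since $\widehat\Sigma_q=n(n-1)^{-1}(\bar z_q-\bar Z_j\otimes\bar Z_k)$, we have $\|\widehat\Sigma_q-\Sigma_q\|\le Ca$. For null $q$, we also have $\|S_q\|\le CL^{1/2}$ and $\|\sqrt n\,\widehat\Sigma_q-S_q\|\le CL/\sqrt n$. Hence $|T_q-\|S_q\|^2|\le C\Delta$.

Next, $\|\hat z_{iq}-z^0_{iq}\|\le Ca(1+\|Z_{ij}\|+\|Z_{ik}\|)$. For any $v_i,w_i\in\mathbb S$,
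$$\Big\|\frac1n\sum_i(w_i\otimes w_i-v_i\otimes v_i)\Big\|_{\rm tr}\le\Big\{\frac1n\sum_i\|w_i-v_i\|^2\Big\}^{1/2}\Big\{\frac1n\sum_i(\|w_i\|+\|v_i\|)^2\Big\}^{1/2}. \tag{S.4}$$
Thus $\delta_q:=\|\widehat\Gamma_q-\Gamma_{qq}\|_{\mathcal S}+|{\rm tr}(\widehat\Gamma_q-\Gamma_{qq})|\le Ca$. We have shown that, for some $\epsilon_n\to0$ and with probability tending to one,
$$\max_q\|\widehat\Sigma_q-\Sigma_q\|\le Ca,\qquad\max_{q\in\mathcal H_0}\big|T_q-\|S_q\|^2\big|\le\epsilon_n,\qquad\max_q\delta_q\le\epsilon_n/L. \tag{S.5}$$

Under (S.5), a pair with $\rho_{jk}\ge C_*a$ has $T_q\ge(C_*-C)^2L$ and ${\rm tr}\,\widehat\Gamma_q\le C$. Lemma A1(i) gives assertion (i) for large $C_*$. For null $q$, Lemma A1(iii), applied in both directions, gives
$$\Psi_q(\|S_q\|^2+19\epsilon_n)-p^{-4}\le{\rm pv}_q\le\Psi_q(\|S_q\|^2-19\epsilon_n)+p^{-4}.$$
Lemma A1(ii) and Condition 2 now give (ii). $\square$

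### B.3 Lemma B1 and its proof

Fix $C_1$ such that $x_q(p^{-3})+1\le C_1L$ for all null $q$. For $w,v\in\mathbb S$, define
$$J(w,v,x)=I\Big\{\max_{0\le t\le1}\|w+tv/\sqrt n\|^2\ge x-1\Big\}.$$
For $x\le C_1L$, the triangle inequality gives
$$J(w,v,x)\le I(\|w\|^2\ge x-1-Ca\|v\|). \tag{S.6}$$
The derivatives of $f_{x,h}$ vanish unless $x-h\le\|w\|^2\le x$. As multilinear forms, they therefore satisfy
$$\|D^rf_{x,h}(w)\|\le Ch^{-r}(1\vee x)^{r/2}I(\|w\|^2\ge x-1),\qquad r=0,1,2,3. \tag{S.7}$$

**Lemma B1.** *Let $q,q'\in\mathcal H_0$. Let $(y_i,y_i')$, $i\in[n]$, be independent, with $y_i$ distributed as $z_{1q}$ and $y_i'$ as $z_{1q'}$. Assume one of the following.*

(a) *$\|{\rm Cov}(y_i,y_i')\|_{\rm op}\le b$ for all $i$. In this case put $\theta=1$.*

(b) *Each $(y_i,y_i')$ has canonical correlation at most $c_0$. In this case put $\theta=1/(1+c_0)$ and $b=0$.*

*Fix $i$ and let $(V,V')=n^{-1/2}\sum_{l\ne i}(y_l,y_l')$. Let $(v,v')$ be independent of $(V,V')$, with $\|v\|$ and $\|v'\|$ having sub-exponential norms at most $C$. If $Lb+\Delta$ is below a constant depending only on $K$, then for $x,x'\le C_1L$,*
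$$\mathbb E\{(1+\|v\|+\|v'\|)^4J(V,v,x)J(V',v',x')\}\le C\{\Psi_q(x)\Psi_{q'}(x')\}^\theta. \tag{S.8}$$
*Moreover, for $g\sim N(0,\Gamma_{qq})$ and $h\in(0,1]$,*
$$|\mathbb Ef_{x,h}(S_q)-\mathbb Ef_{x,h}(g)|\le Ch^{-3}\Delta\,\Psi_q(x). \tag{S.9}$$

*Proof.* Put $H(x,x')=\{\Psi_q(x)\Psi_{q'}(x')\}^\theta$. Lemma A1(ii) and Condition 2 give
$$H(x-y,x'-y')\le Ce^{C(y+y')}H(x,x'),\qquad y,y'\ge0. \tag{S.10}$$

Let $(g_i,g_i')$ be centered Gaussian pairs, independent of each other and of everything else, with marginal covariances $\Gamma_{qq}$ and $\Gamma_{q'q'}$. In case (a), take $g_i$ and $g_i'$ independent. In case (b), give them the cross-covariance of $(y_i,y_i')$. For $0\le m\le n$, let
$$W_m=n^{-1/2}\Big(\sum_{l\le m}y_l+\sum_{l>m}g_l\Big),$$
and define $W_m'$ likewise. Then
$$\mathbb P(\|W_0\|^2\ge x,\|W_0'\|^2\ge x')\le H(x,x'). \tag{S.11}$$
In case (a) this follows from independence. In case (b) it follows from Nelson's hypercontractive inequality (Janson, 1997, Theorem 5.1): jointly Gaussian elements $W,W'$ with canonical correlation at most $c_0$ satisfy $\mathbb E|F(W)F'(W')|\le\|F(W)\|_{L^{1+c_0}}\|F'(W')\|_{L^{1+c_0}}$.

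Define the finite number
$$\mathcal M=\max_{0\le m\le n}\ \sup_{x,x'\le C_1L}\frac{\mathbb P(\|W_m\|^2\ge x,\|W_m'\|^2\ge x')}{H(x,x')}.$$
Let $(V,V')$ now be any $(W_m,W_m')$ with one summand deleted. The deleted pair is independent of $(V,V')$, and with probability at least $1/2$ both of its components have norm at most $C/\sqrt n$. Since $a$ is small,
$$\mathbb P(\|V\|^2\ge x,\|V'\|^2\ge x')\le2\mathcal MH(x-1,x'-1)\le C\mathcal MH(x,x').$$
Condition on $(v,v')$ and use (S.6) and (S.10). This produces a factor $\exp\{Ca(\|v\|+\|v'\|)\}$, which the sub-exponential bound absorbs. Hence
$$\mathbb E\{(1+\|v\|+\|v'\|)^4J(V,v,x)J(V',v',x')\}\le C\mathcal MH(x,x'). \tag{S.12}$$

Let $F(w,w')=f_{x,h}(w)f_{x',h}(w')$. Expand $F(W_m,W_m')$ and $F(W_{m-1},W'_{m-1})$ to second order around their common part $(V,V')$. The expectations of the constant terms, the linear terms and the unmixed quadratic terms agree. The mixed quadratic terms differ by
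$$n^{-1}\mathbb E\big\langle\nabla f_{x,h}(V),\{{\rm Cov}(y_m,y_m')-{\rm Cov}(g_m,g_m')\}\nabla f_{x',h}(V')\big\rangle .$$
By (S.7), and (S.12) with $v=v'=0$, this is at most $Cn^{-1}h^{-2}Lb\,\mathcal MH(x,x')$ in absolute value. For the remainders, use (S.12) with $(v,v')=(y_m,y_m')$ and $(g_m,g_m')$. Their expected absolute values are at most $Ch^{-3}(L/n)^{3/2}\mathcal MH(x,x')$. Summing over the replacements gives, for every $m$,
$$|\mathbb EF(W_m,W_m')-\mathbb EF(W_0,W_0')|\le Ch^{-3}(Lb+\Delta)\mathcal MH(x,x'). \tag{S.13}$$

Take $h=1$. Then $F$ dominates the indicator of the event in the definition of $\mathcal M$, while $\mathbb EF(W_0,W_0')\le CH(x,x')$ by (S.10) and (S.11). Consequently $\mathcal M\le C+C(Lb+\Delta)\mathcal M$, and so $\mathcal M\le C$.

Now (S.12) gives (S.8). For (S.9), use (S.13) in case (a), with $y_i'$ independent of $y_i$, $b=0$ and $x'=0$, for which $f_{x',h}\equiv1$ and $\Psi_{q'}(x')=1$. $\square$

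The same choice in (S.8) gives the one-indicator bound
$$\mathbb E\{(1+\|v\|+\|v'\|)^4J(V,v,x)\}\le C\Psi_q(x). \tag{S.14}$$

### B.4 Proof of Lemma A3

Let $x_q$ be $x_q(u)$ for $R^+$ and $x_q(u)+h$ for $R^-$. Put $f_q=f_{x_q,h}$ and $\ell=\log(2/u)$. Then $1\vee x_q\le C\ell\le CL$.

The Gaussian expectation in (S.9) lies between $\Psi_q(x_q)$ and $\Psi_q(x_q-h)$. By Lemma A1(ii), both are within $Ch^{1/2}u$ of $u$. Thus (S.9) proves (i), and also shows that $\mathbb Ef_q(S_q)^2\le\mathbb Ef_q(S_q)\le C_hu$.

*Step 1: classifying couples of null pairs.* Write $j\sim j'$ if $j=j'$ or $\{j,j'\}$ is strong. Exactly $p+2N$ ordered pairs of nodes satisfy this relation. Call $(q,q')\in\mathcal H_0^2$ *linked* if its nodes can be labelled so that $q=\{j,k\}$, $q'=\{j',k'\}$, $j\sim j'$ and $k\sim k'$. There are at most $(p+2N)^2$ linked couples, and they include those with $q=q'$.

Call a couple *regular* if it is neither linked nor exceptional. For a regular couple, each product in (2) has a factor below $C_*a$. Therefore
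$$\|\Gamma_{qq'}\|_{\rm op}\le b:=Ca+L^{-2-\gamma},\qquad Lb\to0 .$$
The other factor is also below $C_*a$, unless its two nodes are related by $\sim$. Summing over the four nodes gives
$$\sum_{\rm regular}\|\Gamma_{qq'}\|_{\rm op}\le C\{a(p+N)Q+a^2Q^2+L^{-2-\gamma}Q^2\}. \tag{S.15}$$

Define $w_{qq'}=u$ for linked couples, $w_{qq'}=u^2$ for regular couples, and $w_{qq'}=u^{2/(1+c_0)}$ for the rest. Suppose that each $(y_l,y_l')$ is either $(z_{lq},z_{lq'})$ or has independent components. Then the left side of (S.8), at $(x,x')=(x_q,x_{q'})$, is at most $Cw_{qq'}$. For the three types of couples, this follows from (S.14), case (a) and case (b), respectively.

*Step 2: a martingale decomposition.* Let $\mathcal F_i=\sigma(\mathbf X_1,\dots,\mathbf X_i)$, $\mathcal P_i=\mathbb E(\cdot\mid\mathcal F_i)-\mathbb E(\cdot\mid\mathcal F_{i-1})$ and $S_q^{(i)}=S_q-z_{iq}/\sqrt n$. Taylor's formula and (S.7) give
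$$f_q(S_q)=f_q(S_q^{(i)})+n^{-1/2}\langle\nabla f_q(S_q^{(i)}),z_{iq}\rangle+r_{iq},\qquad|r_{iq}|\le C_h\frac Ln\|z_{iq}\|^2J(S_q^{(i)},z_{iq},x_q).$$
The operator $\mathcal P_i$ annihilates the first term. Put $B_{iq}=\mathbb E\{\nabla f_q(S_q^{(i)})\mid\mathcal F_{i-1}\}$. Since $\mathbb Ez_{iq}=0$,
$$f_q(S_q)-\mathbb Ef_q(S_q)=M_q+E_q,\qquad M_q=n^{-1/2}\sum_i\langle B_{iq},z_{iq}\rangle,\qquad E_q=\sum_i\mathcal P_ir_{iq}.$$

For any $\mathcal A\subseteq\mathcal H_0$, orthogonality of martingale differences and Step 1 give
$$\mathbb E\Big(\sum_{q\in\mathcal A}E_q\Big)^2\le\sum_i\mathbb E\Big(\sum_{q\in\mathcal A}r_{iq}\Big)^2\le C_h\frac{L^2}n\sum_{q,q'\in\mathcal A}w_{qq'}. \tag{S.16}$$
Taking $\mathcal A=\{q\}$ shows that $\mathbb EM_q^2\le2\mathbb Ef_q(S_q)^2+2\mathbb EE_q^2\le C_hu$. Hence, for every couple,
$$|\mathbb EM_qM_{q'}|\le C_hu. \tag{S.17}$$

We also have the identity $\mathbb EM_qM_{q'}=n^{-1}\sum_i\mathbb E\langle B_{iq},\Gamma_{qq'}B_{iq'}\rangle$. By (S.7),
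$$\|B_{iq}\|\le C_h\ell^{1/2}\,\mathbb P(\|S_q^{(i)}\|^2\ge x_q-1\mid\mathcal F_{i-1}).$$
The expected product of two such conditional probabilities is the joint tail probability of two sums that share the subjects $l<i$ and use independent copies of the subjects $l>i$. Step 1, with $v=v'=0$, bounds it by $Cw_{qq'}$. Thus
$$|\mathbb EM_qM_{q'}|\le C_h\,\ell\,\|\Gamma_{qq'}\|_{\rm op}\,w_{qq'}. \tag{S.18}$$

*Step 3: summation.* We have
$${\rm Var}\,R^\pm(u)\le2\sum_{q,q'\in\mathcal H_0}|\mathbb EM_qM_{q'}|+2\mathbb E\Big(\sum_{q\in\mathcal H_0}E_q\Big)^2 .$$
Since $w_{qq'}\le u$ and $L^2/n=\Delta^2/L$, the bounds (S.16) and (S.18) give (iii).

For (ii), use (S.17) for linked couples and (S.18) for the others. Together with (S.15), (S.16) and Condition 3, this gives
$${\rm Var}\,R^\pm(u)\le C_h\Big\{(p+N)^2u+\Delta(p+N)Qu^2+LQ^{1+\nu}u^{2/(1+c_0)}+\frac{\Delta^2+L^{-\gamma}}LQ^2u^2\Big\}.$$
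Divide by $(Qu+N)^2$ and consider the four terms in turn.

- The first is at most $C/(Qu)+2\min(u,s^2/u)$.
- The second is at most $\Delta p/Q+\Delta u$, and $\Delta p/Q=o(L^{-1})$.
- For $u\ge1/Q$, the third is at most $LQ^{\nu-(1-c_0)/(1+c_0)}=o(L^{-1})$.
- The fourth is $o(L^{-1})$, because $\Delta\to0$.

This proves (ii). $\square$
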